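# Sharp Partial Identification of Causal Effects Using Proxy Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghassami, Zhang, Shpitser and Tchetgen Tchetgen bounded causal effects using one proxy of an unmeasured confounder and a non-negative bridge function, without completeness. We show that their bounds are not sharp in general, and we determine the sharp ones under the same assumptions. For an outcome confounding proxy we obtain closed-form bounds that are jointly sharp for both treatment arms, on arbitrary state spaces. The same theorem covers bridge functions with other ranges and limits on the strength of confounding. For a finite-valued treatment confounding proxy, the two arms constrain each other. We characterize this constraint exactly, solve it explicitly for a binary proxy, and show that computing the sharp bounds is NP-hard in general. There are data laws along which the earlier interval has width tending to one while the sharp interval shrinks to a point, even if non-negativity is dropped. We also tighten the bounds for two invalid proxies and give sharp bounds for hidden mediators.

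## 1 Introduction

Observational studies rarely measure every common cause of a treatment and an outcome, but they often record proxies of the missing variables. Proximal causal inference identifies causal effects from two such proxies through bridge functions and completeness conditions (Miao et al., 2018; Deaner, 2018; Cui et al., 2024). With one proxy, point identification needs further structure. Examples are a known error mechanism (Kuroki and Pearl, 2014; Vollmer et al., 2026) or a proxy for the potential outcome itself (Park et al., 2024). Partial knowledge of the error mechanism yields bounds (Zhang, 2022).

The closest work to ours is Ghassami et al. (2023, revised 2026), which we call GZST. Their bounds require neither completeness nor knowledge of the error mechanism. Their main assumption is that a non-negative bridge function exists. They prove that the bounds are valid, but do not ask whether every value between them is consistent with the data. We know of no subsequent work that settles this.

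In this paper we settle it for both of their single-proxy theorems. Section 2.1 contains our main result, which replaces their Theorem 1 by sharp bounds and extends it to a family of weaker and stronger assumptions. Section 2.2 gives the identified set under the assumptions of their Theorem 2. The gain there comes from the fact that the two treatment bridge functions must reproduce reciprocal likelihood ratios. Sections 3 and 4 apply these results to invalid proxies and hidden mediators, and Section 5 gives examples. All proofs are in the Appendix.

Several of our tools have precedents.

- Bounds based on the outcome support go back to Manski (1990).
- We limit confounding through the marginal sensitivity model of Tan (2006). Its sharp quantile bounds are due to Dorn and Guo (2023); see also Dorn et al. (2021), and Olivas-Martinez and Tchetgen Tchetgen (2026) for instruments.
- Extremal binary confounders are a familiar way to prove sharpness (e.g., Peña, 2021), as is taking the potential outcomes to be the confounder.
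- Extreme likelihood ratios also determine the identified set of a two-component mixture (Henry et al., 2014).

The additional difficulty here is that one latent variable must satisfy the proxy restriction and the bridge equations in both arms.

## 2 Sharp Partial Identification Using a Single Proxy

Let $A\in\{0,1\}$ be the treatment, $Y\in\mathcal Y\subseteq[0,\infty)$ an integrable outcome, $X$ the observed confounders and $U$ the unobserved ones. All variables take values in standard Borel spaces, and $0<p(A=1\mid X)<1$. We write
$$\bar a=1-a,\qquad E_a[\,\cdot\,]=E[\,\cdot\mid A=a,X],\qquad E_a[\,\cdot\mid V]=E[\,\cdot\mid A=a,X,V],\qquad \mu_a=E_a[Y].$$
Likewise $p_a$ denotes probability given $(A=a,X)$. Dependence on $X$ is often suppressed.

The targets are $\theta_a(X)=E_{\bar a}[Y^{(a)}]$ and $\theta_a=E[Y^{(a)}\mid A=\bar a]$. They determine the effect of treatment on the treated and the average treatment effect:
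$$\theta_{ETT}=E[Y\mid A=1]-\theta_0,\qquad \theta_{ATE}=E[(2A-1)Y]+p(A=0)\theta_1-p(A=1)\theta_0. \tag{1}$$

**Assumption 1.** For $a=0,1$: $Y^{(a)}\perp A\mid X,U$; $\;p(A=a\mid X,U)>0$; and $Y=Y^{(a)}$ when $A=a$.

Under Assumption 1, the latent likelihood ratio $\Lambda_a=p_{\bar a}(U)/p_a(U)$ is finite and positive, and
$$\Lambda_0\Lambda_1=1,\qquad \theta_a(X)=E_a[\Lambda_aY]. \tag{2}$$

A *model* is a joint law of the observed variables, $U$ and the potential outcomes that has the given observed margin and satisfies the assumptions in force. The *identified set* consists of the finite pairs $(\theta_0,\theta_1)$ that arise from models. Bounds are *sharp* if they equal the infimum and supremum of the target over this set.

### 2.1 Sharp Bounds Using an Outcome Confounding Proxy

Let $W$ be an observed proxy. Fix $\Gamma\in(1,\infty]$ and constants $\underline h<\overline h$ with $-\infty<\underline h\le\inf\mathcal Y$ and $\sup\mathcal Y\le\overline h\le\infty$.

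**Assumption 2.** $W\perp A\mid X,U$.

**Assumption 3.** For $a=0,1$ there is a function $h_a(W,X)$ with $\underline h\le h_a\le\overline h$ and $E_a[Y\mid U]=E_a[h_a\mid U]$.

**Assumption 4.** $1/\Gamma\le\Lambda_0\le\Gamma$.

Assumption 4 is the marginal sensitivity model, and it is vacuous when $\Gamma=\infty$. The assumptions of Theorem 1 of GZST are exactly the case
$$\underline h=0,\qquad \overline h=\infty,\qquad \Gamma=\infty. \tag{3}$$

Let $r_a=p_{\bar a}(W)/p_a(W)$ and $m_a=E_a[Y\mid W]$. We show in the Appendix that a model can exist only if, almost surely,
$$0<r_0<\infty\quad\text{and}\quad 1/\Gamma\le r_0\le\Gamma. \tag{4}$$

The bounds involve one elementary optimization problem. For an integrable random variable $T\ge0$, let $\Psi^-(T;m,b,c)$ and $\Psi^+(T;m,b,c)$ be the infimum and supremum of $E[TF]$ over random variables $F$ with $b\le F\le c$ and $E[F]=m$. Let $Q_T$ be the quantile function of $T$. For $c<\infty$ and $\tau=(m-b)/(c-b)$, the Neyman–Pearson lemma gives
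$$\Psi^-=bE[T]+(c-b)\int_0^\tau Q_T,\qquad \Psi^+=bE[T]+(c-b)\int_{1-\tau}^1Q_T. \tag{5}$$
For $c=\infty$, with the convention $0\cdot\infty=0$,
$$\Psi^-=bE[T]+(m-b)\operatorname{ess\,inf}T,\qquad \Psi^+=bE[T]+(m-b)\operatorname{ess\,sup}T. \tag{6}$$
In both cases it suffices to take $F$ to be a function of $T$.

We use this problem twice:
$$B_a^\pm(X)=\Psi^\pm(r_a;\mu_a,\underline h,\overline h),\qquad C_a^\pm(X)=E_a\big[\Psi^\pm(Y;r_a,1/\Gamma,\Gamma)\big].$$
The first $\Psi^\pm$ is computed given $(A=a,X)$ and the second given $(A=a,X,W)$. Put
$$\theta_a^-(X)=\max\{B_a^-,C_a^-\},\qquad \theta_a^+(X)=\min\{B_a^+,C_a^+\},\qquad \theta_a^\pm=E[\theta_a^\pm(X)\mid A=\bar a].$$

**Theorem 1.** *Suppose that the observed law satisfies (4), and that $E[m_a\mid A=\bar a]<\infty$ for $a=0,1$, as holds whenever $Y$ is bounded. Under Assumptions 1–4:*

*(a) Every model satisfies $\theta_a^-(X)\le\theta_a(X)\le\theta_a^+(X)$ almost surely.*

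*(b) The identified set is non-empty, and its closure is*
$$\big([\theta_0^-,\theta_0^+]\times[\theta_1^-,\theta_1^+]\big)\cap\mathbb R^2.$$
*It contains the relative interior of this rectangle.*

Because the set is a rectangle, substituting its corners into (1) gives sharp bounds on both the ETT and the ATE. Specializing to (3) and using (6) gives the following.

**Corollary 1.** *Assume (3) and the conditions of Theorem 1. Let $y_a^-(W,X)$ and $y_a^+(W,X)$ be the essential infimum and supremum of $Y$ given $(A=a,W,X)$. The sharp bounds on $E[Y^{(a)}\mid A=\bar a]$ are*
$$\theta_a^-=E\Big[\max\Big\{\mu_a\operatorname*{ess\,inf}_w\frac{p(w\mid\bar a,X)}{p(w\mid a,X)},\;E_{\bar a}[y_a^-(W,X)]\Big\}\Bigm|A=\bar a\Big],$$
$$\theta_a^+=E\Big[\min\Big\{\mu_a\operatorname*{ess\,sup}_w\frac{p(w\mid\bar a,X)}{p(w\mid a,X)},\;E_{\bar a}[y_a^+(W,X)]\Big\}\Bigm|A=\bar a\Big].$$

**Remark 1.** GZST average the first term in each pair of braces and then truncate at $\inf\mathcal Y$ or $\sup\mathcal Y$. Their interval therefore always contains ours. For bounded $\mathcal Y$, their upper bound is sharp if and only if either $B_a^+\le C_a^+$ almost surely or $\theta_a^+(X)=\sup\mathcal Y$ almost surely. The lower bound is analogous.

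**Remark 2.** Taking $\underline h<0$ weakens the assumptions of GZST. Some restriction on $h_a$ is nevertheless needed. With $\overline h=\infty$, (6) shows that $B_a^\pm\to\pm\infty$ as $\underline h\to-\infty$ in every stratum where $W$ and $A$ are dependent. Taking $\overline h<\infty$ strengthens the assumptions, and can give informative bounds for continuous proxies with unbounded likelihood ratios (Example 2).

**Remark 3.** For $\Gamma<\infty$, the sharp bounds on $\theta_a(X)$ without a proxy are $\Psi^\pm(Y;1,1/\Gamma,\Gamma)$, computed given $(A=a,X)$ (Dorn and Guo, 2023). They contain $[C_a^-,C_a^+]$. Theorem 1 thus sharpens the proxy bounds and the sensitivity bounds at once.

### 2.2 Sharp Bounds Using a Treatment Confounding Proxy

Now let $Z$ be a proxy with finitely many values, and let $\mu_{a,z}=E_a[Y\mid Z=z]$. Extrema over $z$ are taken over the support of $Z$ in the relevant arm and stratum. The following assumptions are those of Theorem 2 of GZST.

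**Assumption 5.** $Z\perp Y\mid A,X,U$.

**Assumption 6.** For $a=0,1$ there is a function $q_a(Z,X)$ such that (i) $E_a[q_a\mid U]=\Lambda_a$, and (ii) $q_a\ge0$.

Together with (2), they imply
$$E_a[q_a]=1,\qquad \theta_a(X)=E_a[q_aY]. \tag{7}$$
The GZST bounds $\min_z\mu_{a,z}\le\theta_a(X)\le\max_z\mu_{a,z}$ come from optimizing (7) over all non-negative $q_a$ with mean one. However, not all such functions can occur.

Call a pair of real functions $(q_0,q_1)$ with $E_a[q_a]=1$ *compatible* if it satisfies Assumption 6(i) in some model obeying Assumptions 1 and 5. The identified set is obtained by applying (7) to the non-negative compatible pairs.

**Theorem 2.** *Let $E_a[q_a]=1$ for $a=0,1$.*

*(a) The pair is compatible if and only if there are probability laws $M_0,M_1$ for $(y_0,y_1,z)$, depending measurably on $X$, with two properties. The $(y_a,z)$-margin of $M_a$ is the law of $(Y,Z)$ given $(A=a,X)$, and*
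$$\sum_zq_a(z,X)\,M_a(dy_0,dy_1,z)=\sum_zM_{\bar a}(dy_0,dy_1,z),\qquad a=0,1. \tag{8}$$

*(b) Every compatible pair satisfies, for $a=0,1$ and almost surely given $A=a$,*
$$E_a[q_a\mid Y]\,\min_zq_{\bar a}(z,X)\;\le\;1\;\le\;E_a[q_a\mid Y]\,\max_zq_{\bar a}(z,X). \tag{9}$$

*(c) If each $q_a(\cdot,X)$ takes at most two values, then (9) is also sufficient for compatibility.*

For a binary proxy, parts (b) and (c) give the identified set explicitly. Given $(z_0,z_1)\in\{0,1\}^2$, define within each stratum
$$o_a=\frac{1-p_a(z_a)}{p_a(z_a)},\qquad \alpha_a=1-\operatorname*{ess\,inf}_y\frac{p_a(z_a\mid y)}{p_a(z_a)},\qquad \beta_a=\operatorname*{ess\,sup}_y\frac{p_a(z_a\mid y)}{p_a(z_a)}-1.$$
Let $\mathcal T(z_0,z_1)$ be the polygon, possibly empty or unbounded, of all $(t_0,t_1)$ such that
$$t_a\ge1,\qquad t_a\ge\alpha_a\Big(1+\frac{t_{\bar a}}{o_{\bar a}}\Big),\qquad t_a\ge\beta_a(t_{\bar a}-1),\qquad a=0,1. \tag{10}$$

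**Corollary 2.** *Let $Z$ be binary with $p_a(z)>0$ for all $a,z$. Under Assumptions 1, 5 and 6, a measurable pair $(\theta_0(X),\theta_1(X))$ arises from a model if and only if it lies almost surely in*
$$\{(\mu_0,\mu_1)\}\;\cup\bigcup_{z_0,z_1}\Big\{\Big(\mu_0+\frac{\mu_{0,z_0}-\mu_0}{t_0},\ \mu_1+\frac{\mu_{1,z_1}-\mu_1}{t_1}\Big):t\in\mathcal T(z_0,z_1)\Big\}.$$
*Without Assumption 6(ii), the same statement holds with $t_a\ge1$ replaced by $t_a>0$ in (10).*

Sharp ETT and ATE bounds thus require only a two-variable optimization in each stratum. For any finite-valued proxy, the next result decides whether the GZST bound can be improved.

**Corollary 3.** *Let $Y$ be bounded, and let $Z$ take at least two values, with $p_a(z)>0$ for all $a,z$. Suppose that almost surely $\mu_{1,z}$ has a unique maximizer $z_1(X)$ and $\mu_{0,z}$ has a unique minimizer $z_0(X)$. Under Assumptions 1, 5 and 6, the GZST upper bound on the ATE is sharp if and only if*
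$$p_a(z_a\mid Y)\ge p_0(z_0)\,p_1(z_1)\quad\text{almost surely given }A=a,\qquad a=0,1. \tag{11}$$
*For the lower bound, exchange maximizer and minimizer.*

Condition (11) holds when the conditional probabilities $p_a(z\mid Y)$ stay close enough to $p_a(z)$. The improvement therefore arises when the proxy is strongly associated with the outcome.

For finite $\mathcal Y$ and a fixed pair $(q_0,q_1)$, Theorem 2(a) is a linear feasibility problem in each stratum. Optimizing over the pair is harder.

**Theorem 3.** *Suppose there are no covariates and the law of $(A,Y,Z)$ is given as a finite table with rational values and probabilities. Under Assumptions 1, 5 and 6, it is NP-hard to decide whether the sharp lower bound on the ATE is at most a given rational number.*

**Remark 4.** A tractable outer bound is available for finite $\mathcal Y$ and any finite-valued $Z$. Since $\max_zq_{\bar a}\le1/\min_zp_{\bar a}(z)$, (9) implies $E_a[q_a\mid Y]\ge\min_zp_{\bar a}(z)$. Optimizing (7) over $q_a\ge0$ under these constraints is a linear program, and its interval lies inside that of GZST.

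**Remark 5.** These gains use bridge functions in both arms, as Theorem 2 of GZST assumes. If only $q_a$ is assumed to exist, their bounds on $\theta_a$ are sharp for bounded $Y$. Indeed, every positive $q_a$ with mean one is then realized by taking $U=Z$ in arm $a$ and giving $U$ the law $q_ap_a$, independently of $(Y,Z)$, in the other arm. In this one-arm version, Assumption 5 is likewise imposed in arm $a$ only.

## 3 Tighter Bounds Using Two Independent Invalid Proxies

Let $W$ and $Z$ both have finite support. We drop Assumptions 2 and 5 and adopt the setting of Theorem 3 of GZST.

**Assumption 7.** $W\perp Z\mid A,X,U$; Assumption 3 holds with $\underline h=0$ and $\overline h=\infty$; and Assumption 6 holds.

Here $W$ can play the role that $Y$ played in Theorem 2. Let $\mathcal Q(X)$ be the set of non-negative pairs with $E_a[q_a]=1$ that satisfy the condition of Theorem 2(a) in stratum $X$, with $W$ in place of $Y$.

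**Corollary 4.** *Under Assumptions 1 and 7,*
$$\mu_a\min_{q\in\mathcal Q(X)}\min_wE_a[q_a\mid w]\;\le\;\theta_a(X)\;\le\;\mu_a\max_{q\in\mathcal Q(X)}\max_wE_a[q_a\mid w].$$
*For $\mathcal Y=[0,\infty)$, these are the best bounds that depend only on the law of $(X,A,W,Z)$ and on $\mu_0,\mu_1$.*

Replacing $\mathcal Q(X)$ by all non-negative pairs with mean one recovers the GZST factors, which are the extremes of $p_a(w,z)/\{p_a(w)p_a(z)\}$. Both sets of bounds may be truncated to the range of $Y$. For binary $Z$, our factors are the extremes of $1$, $1-\alpha_a/t_a$ and $1+\beta_a/t_a$ over the polygons (10), computed with $W$ in place of $Y$. We do not claim sharpness given the full law of $(X,A,W,Z,Y)$.

## 4 Sharp Bounds in the Presence of Unobserved Mediators

GZST also consider a hidden mediator $M$ with a proxy $W$. We read their two graphs as structural equation models with independent errors. In both, $M$ depends on $(A,X)$ and $W$ depends on $(M,X)$.

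- In the *mediation model*, $A$ depends on $X$, and $Y$ depends on $(A,M,W,X)$.
- In the *front-door model*, a hidden variable affects $X$, $A$ and $Y$, and $Y$ otherwise depends only on $(M,W,X)$.

**Corollary 5.** *Let $Y$ be bounded and $0<p(A=1\mid M,X)<1$. Suppose Assumption 3 holds with $M$ in place of $U$, $\underline h=0$ and $\overline h=\infty$. Compute $\theta_a^\pm(X)$ under (3).*

*(a) In the mediation model, the sharp bounds on $E[Y^{(1,M^{(0)})}]$ are $E[\theta_1^\pm(X)]$. This remains true if only $h_1$ is assumed to exist.*

*(b) In the front-door model, the sharp bounds on $E[Y^{(a)}]$ are*
$$E[I(A=a)Y]+E\big[p(\bar a\mid X)\,\theta_{\bar a}^\pm(X)\big].$$

## 5 Numerical Examples

The following are population calculations.

**Example 1 (outcome proxy, same assumptions as GZST).** Let $X$ be binary and independent of $A$, with $p(X=1)=0.05$. Let $W$ be binary. It is independent of $A$ when $X=0$, and it equals $A$ with probability $0.99$ in each arm when $X=1$. Let $Y\sim\text{Bernoulli}(0.2)$ be independent of $(X,A,W)$.

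The rare stratum has $\max_wr_0=99$, which makes the GZST upper bound trivial. Their interval for $\theta_0$ is $[0.190,1]$. Corollary 1 gives $[0.190,0.240]$.

**Example 2 (continuous proxy, stronger assumption).** Suppose there are no covariates, $W\mid A=a\sim N(a\delta,1)$ with $\delta>0$, and $Y$ is binary with $0<m_a<1$. Under (3), the sharp bounds are $[0,1]$. If we also require $h_a\le1$, Theorem 1 gives the sharp bounds
$$\Phi\big(\Phi^{-1}(\mu_a)-\delta\big)\le\theta_a\le\Phi\big(\Phi^{-1}(\mu_a)+\delta\big),$$
where $\Phi$ is the standard normal distribution function.

**Example 3 (treatment proxy, same or weaker assumptions).** Let $D\sim\text{Bernoulli}(1/2)$ be independent of $A$, and let $Y=D+\kappa A$ with $\kappa\ge0$. Obtain $Z$ by independently flipping $D$ with probability $(1-\rho)/2$, where $0<\rho<1$.

For every $(z_0,z_1)$ we have $o_a=1$, $\alpha_a=\beta_a=\rho$ and $\mu_{a,z}-\mu_a=\pm\rho/2$. Each polygon (10) has least element $t_0=t_1=\max\{1,\rho/(1-\rho)\}$. Without non-negativity, the least element is $t_0=t_1=\rho/(1-\rho)$. The resulting ATE bounds are as follows.

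| | General $\rho,\kappa$ | $\rho=0.9,\ \kappa=0.2$ |
|---|---|---|
| GZST | $\kappa\pm\rho/2$ | $[-0.25,\ 0.65]$ |
| Sharp, same assumptions | $\kappa\pm\min\{\rho,1-\rho\}/2$ | $[0.15,\ 0.25]$ |
| Sharp, without $q_a\ge0$ | $\kappa\pm(1-\rho)/2$ | $[0.15,\ 0.25]$ |

For $\rho>1/2$, we obtain a strictly smaller interval from strictly weaker assumptions. As $\rho\to1$, its width tends to zero while the GZST width tends to one.

## 6 Conclusion

We determined what the single-proxy assumptions of GZST imply about the ETT and the ATE. For an outcome confounding proxy, the sharp bounds come from intersecting two explicit intervals within each stratum, and the two arms vary independently. For a treatment confounding proxy, the arms constrain each other. This can reveal the sign of an effect that the earlier bounds leave undetermined.

Our results concern identification. For finite tables, the union of the identified sets over a confidence region for the cell probabilities is a valid confidence set. Efficient inference with continuous covariates remains open, as does the full identified set with two invalid proxies.

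## Appendix: Proofs

We use two standard facts.

First, any joint law of the observed variables and $U$ with $0<p(A=1\mid X,U)<1$ extends to one that satisfies Assumption 1. When $A=a$, set $Y^{(a)}=Y$ and draw $Y^{(\bar a)}$ from the law of $Y$ given $(A=\bar a,X,U)$.

Second, suppose a Borel condition has a solution in a standard Borel space for almost every $X$. Then a solution can be chosen measurably in $X$, up to a null set. This is the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1).

The sharpness in Theorem 1 rests on the following lemma. It says that a candidate bridge function and a candidate weight can be realized by one confounder as soon as they give the same value of the target.

**Lemma 1.** *Suppose $0<r_0<\infty$. Let $0<\varepsilon<1$, and let $S$ be an event determined by $(W,X)$. For $a=0,1$, let $h_a(W,X)\ge\underline h$ and $\lambda_a(Y,W,X)$ satisfy:*

1. *on $S$, $\ \varepsilon\le\lambda_a\le1/\varepsilon$ and $E_a[\lambda_a\mid W]=r_a$;*
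2. *off $S$, $\ \lambda_a=r_a$ and $h_a=m_a$;*
3. *$E_a[h_a]=\mu_a$ and $E_a[r_ah_a]=E_a[\lambda_aY]<\infty$.*

*Then there is a model satisfying Assumptions 1 and 2 in which $E_a[Y\mid U]=E_a[h_a\mid U]$ for both $a$. In this model $\Lambda_a\in\{\varepsilon,1/\varepsilon\}$ on $S$, and $\Lambda_a=r_a$ off $S$.*

*Proof.* Draw the observed variables from their given law. Off $S$, set $U=W$. There Assumption 2 is trivial, $\Lambda_a=r_a$, and $E_a[Y\mid U]=m_a=h_a$.

On $S$, let $U$ take one of two new labels $u_0,u_1$, with
$$p_a(u_a\mid Y,W)=\frac{1-\varepsilon\lambda_a}{1-\varepsilon^2},\qquad p_a(u_{\bar a}\mid Y,W)=\frac{\varepsilon(\lambda_a-\varepsilon)}{1-\varepsilon^2}. \tag{12}$$
By condition 1, these are non-negative and sum to one. Integrating out $Y$ gives, on $S$,
$$p_a(dw,u_a)=\frac{p_a(dw)-\varepsilon p_{\bar a}(dw)}{1-\varepsilon^2},\qquad p_{\bar a}(dw,u_a)=\varepsilon\,\frac{p_a(dw)-\varepsilon p_{\bar a}(dw)}{1-\varepsilon^2}.$$
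The second measure is $\varepsilon$ times the first. Hence each label has positive probability in both arms or in neither, and $W$ has the same law in both arms given the label. Also $\Lambda_a(u_a)=\varepsilon$ and $\Lambda_a(u_{\bar a})=1/\varepsilon$.

It remains to check the bridge equation at the two labels. Since $E_a[\lambda_ah_a]=E_a[r_ah_a]$, condition 3 gives
$$E_a[Y-h_a]=0,\qquad E_a[\lambda_a(Y-h_a)]=0.$$
By condition 2, the complement of $S$ contributes zero to each expectation. Both equations therefore hold with the indicator $1_S$ inserted. The probabilities (12) are affine in $\lambda_a$, so $E_a[I(U=u_j)(Y-h_a)]=0$ for $j=0,1$. ∎

**Proof of Theorem 1.** *Validity.* For non-negative $f$, Assumption 2 gives
$$E_a[\Lambda_af(W)]=E_{\bar a}\big[E[f(W)\mid X,U]\big]=E_{\bar a}[f(W)].$$
Thus $r_a=E_a[\Lambda_a\mid W]$, which shows that (4) is necessary.

Given $(A=a,X,W)$, the variable $\Lambda_a$ lies in $[1/\Gamma,\Gamma]$ and has mean $r_a$. By (2), $C_a^-\le\theta_a(X)\le C_a^+$. Assumption 3 gives $E_a[h_a]=\mu_a$ and
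$$\theta_a(X)=E_a[\Lambda_aY]=E_a[\Lambda_ah_a]=E_a[r_ah_a]. \tag{13}$$
Hence $B_a^-\le\theta_a(X)\le B_a^+$. This proves (a).

*Truncation.* For $n\ge2$, put
$$\varepsilon_n=\max\{1/n,1/\Gamma\},\qquad S_n=\{\varepsilon_n\le r_0\le1/\varepsilon_n\}.$$
Since $r_0r_1=1$, the same inequalities hold for $r_1$ on $S_n$. By (4), the events $S_n$ increase to an event of probability one.

Fix an arm $a$ and a stratum. Define two sets:

- $\mathcal L_n$ is the set of weights $\lambda_a$ that satisfy conditions 1 and 2 of Lemma 1 for $(\varepsilon_n,S_n)$.
- $\mathcal H_n$ is the set of functions $h$ with $\underline h\le h\le\min\{\overline h,m_a+n\}$, $E_a[h]=\mu_a$, and $h=m_a$ off $S_n$.

Both sets are convex and increase with $n$. They contain $r_a$ and $m_a$, respectively.

Let $C_{a,n}^\pm$ be the extremes of $E_a[\lambda Y]$ over $\mathcal L_n$. Let $B_{a,n}^\pm$ be the extremes of $E_a[r_ah]$ over $\mathcal H_n$. By the Neyman–Pearson lemma, these are attained by threshold rules in $Y$ and in $r_a$, respectively, with interpolation at ties. The thresholds are conditional quantiles (weighted, in the second case), so the optimizers are measurable in all arguments. Both intervals are finite and contain $\theta_a^\circ(X):=E_a[r_am_a]$.

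*Convergence of $C_{a,n}^\pm$.* Given $W$, the optimal value is $\Psi^\pm(Y;r_a,\varepsilon_n,1/\varepsilon_n)$ on $S_n$ and $r_am_a$ off $S_n$. It is monotone in $n$ and converges to $\Psi^\pm(Y;r_a,1/\Gamma,\Gamma)$.

For $\Gamma<\infty$ this is immediate. For $\Gamma=\infty$, (5) writes the value as $\varepsilon_nm_a$ plus $(r_a-\varepsilon_n)$ times the average of $Q_Y$ over an end interval whose length tends to zero. This converges to $r_ay_a^\pm$.

Monotone convergence for the upper values, and domination by $r_am_a$ for the lower values, now give $C_{a,n}^\pm\to C_a^\pm$.

*Convergence of $B_{a,n}^\pm$.* Take any function $h$ of $W$ with $\underline h\le h\le\overline h$ and $E_a[h]=\mu_a$. Write $h-m_a=g^+-g^-$ in positive and negative parts, so that $E_a[g^+]=E_a[g^-]<\infty$. If this common mean is zero, then $h\in\mathcal H_n$ already.

Otherwise, put $g_n^\pm=1_{S_n}\min\{g^\pm,n\}$. Scale down whichever has the larger mean, obtaining constants $s_n^\pm\in[0,1]$ with
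$$s_n^+E_a[g_n^+]=s_n^-E_a[g_n^-],\qquad s_n^\pm\to1.$$
Then $h_n=m_a+s_n^+g_n^+-s_n^-g_n^-$ lies pointwise between $m_a$ and $h$, and belongs to $\mathcal H_n$. Since $g^-\le m_a-\underline h$, we have $E_a[r_ag^-]<\infty$. Monotone convergence gives $E_a[r_ah_n]\to E_a[r_ah]$. As $h$ was arbitrary, $B_{a,n}^\pm\to B_a^\pm$.

*Attainment.* Put
$$\theta_{a,n}^-(X)=\max\{B_{a,n}^-,C_{a,n}^-\},\qquad \theta_{a,n}^+(X)=\min\{B_{a,n}^+,C_{a,n}^+\}.$$
Then
$$0\le\theta_{a,n}^-(X)\le\theta_a^\circ(X)\le\theta_{a,n}^+(X)\le\theta_a^\circ(X)+n.$$
These functions are integrable given $A=\bar a$, because $E[\theta_a^\circ(X)\mid A=\bar a]=E[m_a\mid A=\bar a]<\infty$.

Choose, separately for $a=0$ and $a=1$, any measurable $v_a(X)\in[\theta_{a,n}^-(X),\theta_{a,n}^+(X)]$. An $X$-dependent convex combination of the two optimizers in $\mathcal H_n$ gives $h_a$ with $E_a[r_ah_a]=v_a(X)$. The same construction in $\mathcal L_n$ gives $\lambda_a$ with $E_a[\lambda_aY]=v_a(X)$.

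Lemma 1 now yields a single model satisfying Assumptions 1–3. Assumption 4 holds by (4) and $\varepsilon_n\ge1/\Gamma$. By (13), $\theta_a(X)=v_a(X)$ for both $a$.

Take each $v_a$ to be a constant convex combination of its two endpoints. This shows that the identified set contains
$$\prod_{a=0,1}\Big[E[\theta_{a,n}^-(X)\mid A=\bar a],\ E[\theta_{a,n}^+(X)\mid A=\bar a]\Big].$$
These non-empty rectangles increase with $n$. Their endpoints converge to $\theta_a^\pm$ by monotone and dominated convergence. Together with (a), this proves (b). ∎

**Proof of Corollary 1.** Under (3), formula (6) gives $B_a^-=\mu_a\operatorname{ess\,inf}r_a$ and $B_a^+=\mu_a\operatorname{ess\,sup}r_a$. It also gives $C_a^\pm=E_a[r_ay_a^\pm]=E_{\bar a}[y_a^\pm]$. Apply Theorem 1. ∎

**Proof of Theorem 2.** We work given $X$. We first show that laws $M_0,M_1$ as in (a) exist whenever the observed variables can be joined with a variable $T$ whose laws $\pi_0,\pi_1$ in the two arms are equivalent and satisfy
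$$E_a[q_a\mid T,Y]=\frac{d\pi_{\bar a}}{d\pi_a}(T),\qquad a=0,1. \tag{14}$$

Let $F_a(\cdot\mid t)$ be the law of $Y$ given $T=t$ in arm $a$. In arm $a$, set $Y_a=Y$ and draw $Y_{\bar a}$ from $F_{\bar a}(\cdot\mid T)$, independently of $(Y,Z)$ given $T$. Let $M_a$ be the law of $(Y_0,Y_1,Z)$. It has the required margin. By (14), the left side of (8) equals
$$\int F_0(dy_0\mid t)\,F_1(dy_1\mid t)\,\pi_{\bar a}(dt),$$
which is the right side.

(a) If the pair is compatible, Assumptions 5 and 6(i) give (14) with $T=U$.

Conversely, suppose $M_0,M_1$ are given. In arm $a$, draw $(Y_0,Y_1,Z)$ from $M_a$, and set $U=(Y_0,Y_1)$ and $Y=Y_a$. This reproduces the observed law. Assumption 5 holds because $Y$ is a function of $(A,U)$. By (8), the law of $U$ in arm $\bar a$ has density $E_a[q_a\mid U]$ with respect to its law in arm $a$. As this holds for both $a$, we obtain positivity and Assumption 6(i).

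(b) Assumption 6(i) gives $\min_zq_{\bar a}\le\Lambda_{\bar a}\le\max_zq_{\bar a}$ almost surely in arm $\bar a$. By positivity, the same holds in arm $a$. Multiplying by $\Lambda_a>0$ and using (2),
$$\Lambda_a\min_zq_{\bar a}\le1\le\Lambda_a\max_zq_{\bar a}.$$
By Assumption 5, $\Lambda_a=E_a[q_a\mid U,Y]$. Taking $E_a[\,\cdot\mid Y]$ proves (9).

(c) Put $l_a=\min_zq_a\le1$ and $k_a=\max_zq_a\ge1$, and let
$$J=\{t>0:\ l_0\le t\le k_0,\ \ l_1\le1/t\le k_1\}.$$
This is a compact interval $[j_-,j_+]\subset(0,\infty)$ that contains $1$. By (9), both $E_0[q_0\mid Y]$ and $1/E_1[q_1\mid Y]$ lie in $J$.

In each arm, draw $Y$ from its observed law. Then draw $T\in\{j_-,j_+\}$ so that
$$E_0[T\mid Y]=E_0[q_0\mid Y],\qquad E_1[1/T\mid Y]=E_1[q_1\mid Y].$$
Both $t\,\pi_0(dt)$ and $\pi_1(dt)$ are probability laws on $\{j_-,j_+\}$ under which $1/t$ has mean one. They are therefore equal, so $d\pi_1/d\pi_0=T$.

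Next draw $V\in\{l_a,k_a\}$ whose mean given $(T,Y)$ is $T$ in arm 0 and $1/T$ in arm 1. This is possible by the definition of $J$. The variables $V$ and $q_a(Z)$ are supported on the same set of at most two points and have the same mean given $Y$. Hence $(Y,V)$ has the observed law of $(Y,q_a(Z))$.

Finally, draw $Z$ from its observed law given $Y$ and $q_a(Z)=V$. Then $(Y,Z)$ has its observed law and (14) holds. Every step is measurable in $X$, so (a) shows that the pair is compatible. ∎

**Proof of Corollary 2.** Every function of a binary $Z$ with mean one has the form
$$q_a=1-s_a+s_a\frac{I(Z=z_a)}{p_a(z_a)}$$
for some $z_a$ and some $s_a\ge0$. It is non-negative if and only if $s_a\le1$. By (7), $\theta_a(X)=\mu_a+s_a(\mu_{a,z_a}-\mu_a)$.

The extremes of $q_a$ are $1-s_a$ and $1+s_ao_a$. The essential extremes of $E_a[q_a\mid Y]$ are $1-s_a\alpha_a$ and $1+s_a\beta_a$. Thus (9) is equivalent to
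$$(1-s_a\alpha_a)(1+s_{\bar a}o_{\bar a})\ge1,\qquad(1+s_a\beta_a)(1-s_{\bar a})\le1,\qquad a=0,1. \tag{15}$$
This equivalence includes the case $s_{\bar a}>1$. There the first inequality forces $E_a[q_a\mid Y]>0$, so the left half of (9) and the second inequality both hold automatically.

If $s_0,s_1>0$, divide by $s_0s_1$ and put $t_a=1/s_a$. Then (15) becomes the last two inequalities of (10).

If $s_{\bar a}=0$, then (15) forces $s_a\alpha_a=0$. Since $\alpha_a=0$ implies that $Z$ and $Y$ are independent in arm $a$, the resulting point is $(\mu_0,\mu_1)$. That point is always attained, by $q_0=q_1=1$.

Theorem 2(b),(c) and measurable selection complete the proof. ∎

**Proof of Corollary 3.** Let $q_a^*=I(Z=z_a)/p_a(z_a)$. This pair gives the GZST upper bound, and for it (9) is exactly (11). If (11) holds, Theorem 2(c) shows that the bound is attained.

Conversely, suppose the ATE converges to that bound along a sequence of models. The gaps $\mu_{1,z_1}-\theta_1(X)$ and $\theta_0(X)-\mu_{0,z_0}$ are non-negative. By (1), their means given $A=0$ and $A=1$, respectively, tend to zero. Along a subsequence, both gaps therefore tend to zero almost surely.

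By (7), $\theta_a(X)$ is the average of $\mu_{a,z}$ under the probability weights $q_a(z)p_a(z)$. Uniqueness of $z_a$ then forces $q_a\to q_a^*$ almost surely. Inequality (9) passes to the limit, which gives (11). ∎

**Proof of Theorem 3.** We reduce from PARTITION, which is NP-complete (Karp, 1972). Given positive integers $n_1,\dots,n_k$ with $k\ge2$ and sum $N$, it asks whether some subset has sum $N/2$.

Put $c_i=n_i/N$ and $\eta=1/(8N^2)$. Let $p(A=1)=1/2$, and define the two arms as follows.

- In arm 0, $p_0(Z=1)=7/8$, $p_0(Z=2)=1/8$ and $Y=I(Z=1)$.
- In arm 1, $p_1(Z=i)=c_i$ and $Y=y_Z$, where $y_1=2/c_1$ and $y_i=i\eta/k$ for $i\ge2$.

In each arm $Y$ and $Z$ determine each other. Assumption 5 then forces $Z=f_a(U)$ in arm $a$, for some function $f_a$. By (2) and Assumption 6,
$$q_0(f_0(U))\,q_1(f_1(U))=1$$
almost surely in both arms.

If $q_0$ is constant, then $\Lambda_0=1$ and $\theta_1-\theta_0=\mu_1-\mu_0>1$.

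Otherwise, there is a non-empty proper subset $K\subset\{1,\dots,k\}$ with $\{f_0(U)=1\}=\{f_1(U)\in K\}$ almost surely. Moreover, $q_1$ is constant on $K$ and on its complement. Writing $c(K)=\sum_{i\in K}c_i$, we obtain
$$\theta_0=c(K),\qquad \theta_1=\tfrac78E_1[Y\mid Z\in K]+\tfrac18E_1[Y\mid Z\notin K].$$

Every such $K$ occurs in a model. Take $U=Z$ in arm 1. In arm 0, give $U$ the law obtained by rescaling $(c_i)$ to have mass $7/8$ on $K$ and mass $1/8$ off $K$. Set $Z=1$ there if $U\in K$, and $Z=2$ otherwise. In each arm $\Lambda_a$ is then a positive function of $Z$, which serves as $q_a$.

If $1\in K$, then $\theta_1-\theta_0\ge7/4-1=3/4$. If $1\notin K$, put $\sigma=1-c(K)$. Then
$$\theta_1-\theta_0=\frac1{4\sigma}-1+\sigma+e=\frac{(\sigma-1/2)^2}{\sigma}+e,\qquad 0\le e\le\eta,$$
where $e$ is the contribution of $y_2,\dots,y_k$.

If a partition exists, take $K$ to be the half that does not contain $1$. This gives $\theta_1-\theta_0\le\eta$. If no partition exists, then $|\sigma-1/2|\ge1/(2N)$ for every $K$, so every model has $\theta_1-\theta_0\ge2\eta$.

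By (1), the ATE equals $(\theta_1-\theta_0)/2$ plus a known rational constant. The construction has polynomial size, which proves the claim. ∎

**Proof of Corollary 4.** By (2) and Assumption 7,
$$\theta_a(X)=E_a\big[E_a[h_a\mid U]\,E_a[q_a\mid U]\big]=E_a[h_aq_a]=E_a\big[h_a\,E_a[q_a\mid W]\big].$$
The proof of Theorem 2(a) uses nothing about $Y$ beyond Assumption 5, so it applies to $W$. Hence $(q_0,q_1)\in\mathcal Q(X)$. This set is compact, being the projection of a compact set of tuples $(q_0,q_1,M_0,M_1)$. The bounds follow from $h_a\ge0$ and $E_a[h_a]=\mu_a$.

For optimality, choose an optimizing pair $q$ and an optimizing value $w_a$ measurably. Choose any $w_{\bar a}$ with $p_{\bar a}(w_{\bar a})>0$. Theorem 2(a) supplies a variable $U$ that realizes $q$ and satisfies $W\perp Z\mid A,X,U$. For $j=0,1$, set
$$h_j=\mu_j\,\frac{I(W=w_j)}{p_j(w_j)},\qquad Y=h_A(W,X).$$
This model satisfies Assumptions 1 and 7. It has the prescribed law of $(X,A,W,Z)$ and the prescribed $\mu_0,\mu_1$, and it attains the bound. ∎

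**Proof of Corollary 5.** Let $M$ play the role of $U$, and put $\theta_a(X)=E_{\bar a}[E_a[Y\mid M]]$. The mediation formula and the front-door formula (Pearl, 2009) express the two targets as
$$E[\theta_1(X)]\qquad\text{and}\qquad E[I(A=a)Y]+E[p(\bar a\mid X)\,\theta_{\bar a}(X)].$$
Validity follows from the proof of Theorem 1(a), which uses only $h_a$ to bound $\theta_a(X)$.

For sharpness, the proof of Theorem 1(b) gives laws of $(X,A,M,W,Y)$ that attain $\theta_{a,n}^\pm(X)$. These laws satisfy positivity, $W\perp A\mid X,M$, and both bridge equations. Each factorizes as
$$p(x,a)\,p(m\mid a,x)\,p(w\mid m,x)\,p(y\mid a,m,w,x),$$
so it is generated by a mediation model. It is also generated by a front-door model: let the hidden common cause equal $A$, and let it replace $A$ in the equation for $Y$.

Finally, $\theta_{a,n}^\pm(X)\to\theta_a^\pm(X)$ boundedly, so the stated bounds are approached. ∎
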